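# Sharp Line Search Conditions for the Strong Convergence of the Sufficient Descent Polak-Ribière-Polyak Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Liu proved that the sufficient descent Polak-Ribière-Polyak (SDPRP) method satisfies $\lim_{k\to\infty}\|\nabla f(x_k)\|=0$ if the gradient is Lipschitz continuous, the level set is bounded, and the line search demands the decrease $\mu\alpha^2\|d_k\|^4$. We consider the decrease $\mu\alpha^2\|d_k\|^2w(\|d_k\|)$, where $w$ is positive and nondecreasing, for objectives that are bounded below. For Lipschitz gradients, strong convergence is guaranteed if and only if $w$ is unbounded. In particular, the original method of Zhang, Zhou, and Li, in which $w\equiv1$, can have a nonstationary cluster point. For Hölder continuous and for uniformly continuous gradients we give sufficient integral conditions on $w$, and prove them necessary when $w(e^u)$ is regularly varying. The convergence theorem does not need bounded level sets, while all the counterexamples have them.

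## 1. Introduction

We study the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is continuously differentiable with gradient $g$. The Polak-Ribière-Polyak (PRP) method [1, 2] is a standard choice when $n$ is large, although it can fail on nonconvex functions [3]. Zhang, Zhou, and Li [4] introduced the three-term variant

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0, \tag{2}$$

$$d_{k+1}=-g_{k+1}+\frac{(g_{k+1}^\top y_k)\,d_k-(g_{k+1}^\top d_k)\,y_k}{\|g_k\|^2}, \tag{3}$$

where $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. It is called the SDPRP method because, for any stepsizes,

$$g_k^\top d_k=-\|g_k\|^2,\qquad\text{and hence}\qquad \|d_k\|\ge\|g_k\|. \tag{4}$$

For a Lipschitz gradient and a bounded level set, they proved $\liminf\|g_k\|=0$ when backtracking enforces the decrease $\mu\alpha^2\|d_k\|^2$.

Sun and Liu [5] obtained *strong convergence*, that is, $\lim\|g_k\|=0$, with two other line searches. The first restricts the initial stepsize through an estimate of the Lipschitz constant; restricted stepsizes had been used for the PRP method in [6, 7]. The second needs no estimate and enforces the decrease $\mu\alpha^2\|d_k\|^4$. Its analysis [5, Theorem 10] builds on [8] and again assumes a Lipschitz gradient and a bounded level set. Li and Zhou [9] obtained strong convergence and a local linear rate for the same directions with a search based on the standard Armijo inequality. Li, Ni, and Zhang [10] treated non-Lipschitz gradients, but for a different method, whose parameter is truncated to force an angle condition.

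In this paper we determine how much the test of [4] must be strengthened to give strong convergence. We consider

$$f(x_k+\alpha d_k)\le f(x_k)-\mu\alpha^2\|d_k\|^2\,w(\|d_k\|), \tag{5}$$

which is the test of [4] for $w\equiv1$ and the second test of [5] for $w(t)=t^2$. For objectives bounded below we prove the following.

1. For Lipschitz gradients, every unbounded nondecreasing $w$ gives strong convergence. For every bounded one there is a counterexample in $\mathbb R^2$ with bounded level sets. Thus the lower limit in [4] cannot be replaced by a limit.
2. For Hölder or uniformly continuous gradients, an integral condition on $w$ is sufficient. It is also necessary if $w(e^u)$ is regularly varying. For $w(t)=\log^p(e+t)$ and Hölder exponent $\nu$, the exact condition is $p>1-\nu$.
3. In particular, [5, Theorem 10] holds with uniform continuity in place of Lipschitz continuity and with no bound on the level set.

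We know of no earlier necessary and sufficient condition of this kind. The convergence proof uses the familiar fact that short steps shorten PRP-type directions, which underlies Property (∗) of Gilbert and Nocedal [11]. The counterexamples prescribe the iterates first and the function afterwards, as Powell did [3]. A spiral of iterates with disjointly supported corrections was used for the DFP method by Liu et al. [12].

Section 2 states the method and its basic estimates. Section 3 proves convergence, Section 4 constructs the counterexamples, and Section 5 concludes.

## 2. SDPRP Method with a Weighted Line Search

Let $L_0=\{x: f(x)\le f(x_0)\}$, let $\Omega$ be its convex hull, and fix $\nu\in[0,1]$.

**Assumption 1.**

(H1) The function $f\in C^1(\mathbb R^n)$ is bounded below.

(H2$_\nu$) If $\nu=0$, then $g$ is uniformly continuous on $\Omega$. If $\nu>0$, there is $L$ with $\|g(x)-g(z)\|\le L\|x-z\|^\nu$ for all $x,z\in\Omega$.

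Every $C^1$ function with bounded $L_0$ satisfies (H1) and (H2$_0$).

*Weighted Armijo-Type Line Search.* Fix $\mu>0$, $\rho\in(0,1)$, and a nondecreasing function $w:(0,\infty)\to(0,\infty)$. Take as $\alpha_k$ the first of $1,\rho,\rho^2,\dots$ that satisfies (5).

**Algorithm 2.**

*Step 0.* Choose $x_0$ and put $k=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* Form $d_k$ from (2) and (3), and find $\alpha_k$ by the weighted line search.

*Step 3.* Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

The condition on $w$ that matches (H2$_\nu$) is

$$\text{(W}_\nu\text{)}\qquad
\begin{cases}
\displaystyle\int_1^\infty\frac{dt}{t\,w(t)}<\infty, & \nu=0,\\[3mm]
\displaystyle\int_1^\infty\frac{dt}{t\,w(t)^{1/(1-\nu)}\log(2+w(t))}<\infty, & 0<\nu<1,\\[3mm]
\sup w=\infty, & \nu=1.
\end{cases}$$

**Lemma 3.** *If $g_k\ne0$, the line search terminates.*

*Proof.* By (4), the left side of (5) minus the right side is $-\alpha\|g_k\|^2+o(\alpha)$ as $\alpha\downarrow0$. □

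From now on we assume that the algorithm does not stop, and we write

$$\gamma_k=\|g_k\|,\qquad D_k=\|d_k\|,\qquad \ell_k=\alpha_kD_k,\qquad w_k=w(D_k).$$

Let $\omega(r)=\sup\{\|g(x)-g(z)\|:x,z\in\Omega,\ \|x-z\|\le r\}$. Under (H2$_\nu$), $\omega(r)\to0$ as $r\downarrow0$, and $\omega$ is finite because $\Omega$ is convex.

**Lemma 4.** *Under Assumption 1, $\ell_k\to0$, $G:=\sup_k\gamma_k<\infty$, and*

$$D_{k+1}\le G+2G\,\omega(\ell_k)D_k/\gamma_k^2, \tag{6}$$

$$\mu w_k\ell_k\le\gamma_k^2/D_k+\omega(\ell_k), \tag{7}$$

$$\gamma_k^2/D_k\le\mu w_k\ell_k/\rho+\omega(\ell_k/\rho)\quad\text{if }\alpha_k<1. \tag{8}$$

*Proof.* Since $\ell_k\le D_k$, we have $\mu\ell_k^2w(\ell_k)\le f(x_k)-f(x_{k+1})\to0$. Thus $\ell_k\to0$.

Suppose that $\gamma_k>2\omega(1)$. For $0\le r\le1$, the derivative of $f(x_k-rg_k/\gamma_k)$ is less than $-\gamma_k/2$ as long as the point stays in $L_0$. The point therefore cannot leave $L_0$, and $\gamma_k/2\le f(x_0)-\inf f$. Hence $G<\infty$.

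Inequality (6) follows from (3). Inequality (7) follows from (4), (5), and the mean value theorem on $[x_k,x_{k+1}]\subset\Omega$.

If $\alpha_k<1$, the function $\phi(r)=f(x_k+rd_k/D_k)-f(x_k)+\mu w_kr^2$ is negative for small $r>0$ and positive at $\ell_k/\rho$. Let $r$ be its first positive zero. The corresponding segment lies in $L_0$, so

$$0=\phi(r)/r\le-\gamma_k^2/D_k+\omega(r)+\mu w_kr.$$

This gives (8). □

## 3. Strong Global Convergence

We first show that the iterates cannot travel far while the direction is long and the gradient is not small.

**Lemma 5.** *Let Assumption 1 and (W$_\nu$) hold, and let $\epsilon,\eta>0$. There are $\Lambda$ and $k_0$ with the following property. If $k_0\le a\le b$, and if $\gamma_k\ge\epsilon$ and $D_k\ge\Lambda$ for $a\le k\le b$, then*

$$D_{k+1}\le D_k/2\quad(a\le k\le b),\qquad\sum_{k=a}^b\ell_k\le\eta. \tag{9}$$

*Proof.* For these indices, (6) gives

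$$D_{k+1}/D_k\le G/D_k+2G\,\omega(\ell_k)/\epsilon^2. \tag{10}$$

Choose $k_0$ so that the last term is at most $1/4$ for $k\ge k_0$, and take $\Lambda\ge\max\{4G,2\}$. This proves the first part of (9), and hence

$$\sum_{k=a}^b1/D_k\le2/\Lambda. \tag{11}$$

Below, $C$ denotes constants independent of $\Lambda$, $a$, and $b$.

*Case $\nu=1$.* Take $\Lambda$ with $\mu w(\Lambda)\ge L+1$. Then (7) gives $\ell_k\le G^2/D_k$, so $\sum\ell_k\le2G^2/\Lambda$.

*Case $\nu=0$.* By (7), $\ell_k\le C/w_k$. The intervals $(D_k/2,D_k]$ are disjoint, and $w\le w_k$ on the $k$th one. Therefore

$$\sum_{k=a}^b\ell_k\le C\int_{\Lambda/2}^\infty\frac{dt}{t\,w(t)}.$$

*Case $0<\nu<1$.* Put $q=1/(1-\nu)$. Condition (W$_\nu$) makes $w$ unbounded, so we may assume $w(\Lambda)\ge2$. According to which term on the right of (7) is larger,

$$\ell_k\le C/D_k\qquad\text{or}\qquad\ell_k\le Cw_k^{-q}.$$

If $w_k>D_k$, the second bound implies the first. By (11), the indices satisfying the first bound contribute at most $2C/\Lambda$.

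For each remaining index we have $\ell_k\le Cw_k^{-q}$ and $w_k\le D_k$. If $\Lambda$ is large, (10) yields

$$D_{k+1}/D_k\le G/w_k+Cw_k^{-\nu q}\le w_k^{-\nu/2}.$$

The intervals $I_k=(D_kw_k^{-\nu/2},D_k]$ are therefore disjoint, and they lie in $(\sqrt\Lambda,\infty)$. Moreover,

$$\int_{I_k}\frac{dt}{t\,w(t)^q\log(2+w(t))}\ge\frac{\nu\log w_k}{2w_k^q\log(2+w_k)}\ge\frac\nu4w_k^{-q}.$$

Thus these indices contribute at most $C$ times the integral in (W$_\nu$) taken over $(\sqrt\Lambda,\infty)$.

In each case the bound tends to zero as $\Lambda\to\infty$. □

**Theorem 6.** *Let $\nu\in[0,1]$, and suppose that (H1), (H2$_\nu$), and (W$_\nu$) hold. Then Algorithm 2 either stops at a stationary point or satisfies*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*Proof.* Suppose that $\gamma_a\ge2\epsilon>0$ for infinitely many $a$. Choose $\eta>0$ with $\omega(\eta)\le\epsilon$, and take $\Lambda,k_0$ from Lemma 5.

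Fix such an index $a\ge k_0$. As long as $D_a,\dots,D_k\ge\Lambda$, induction and (9) give $\|x_{k+1}-x_a\|\le\eta$, and hence $\gamma_{k+1}\ge\epsilon$. Each of these steps at least halves $D_k$. We therefore reach an index $b\ge a$ with $\gamma_b\ge\epsilon$ and $D_b<\Lambda$.

So there are infinitely many such $b$. If $\alpha_b=1$, then $\ell_b=D_b\ge\epsilon$. Otherwise (8) gives

$$\epsilon^2/\Lambda\le\mu w(\Lambda)\ell_b/\rho+\omega(\ell_b/\rho).$$

Both are impossible for large $b$, because $\ell_b\to0$. □

**Remark 7.** The weight $t^2$ satisfies (W$_0$), so Theorem 6 contains [5, Theorem 10] and extends it as stated in the introduction. Only the behavior of $w$ at infinity matters. One may keep the test of [4] unchanged for $\|d_k\|$ below any prescribed threshold and let $w$ grow like $\log^2t$ beyond it.

## 4. Counterexamples

A positive measurable function $V$ is *regularly varying* with index $p$ if $V(cu)/V(u)\to c^p$ as $u\to\infty$ for every $c>0$. Throughout this section $\mu$ and $\rho$ are arbitrary, (W$_\nu$) fails, and $w(e^u)$ is regularly varying with index $p\ge0$. For $\nu=1$ the last assumption is automatic, since $w$ then has a finite positive limit.

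By the smooth variation theorem [13, Theorem 1.8.2], there is a smooth function $W$ with $W(u)/w(e^u)\to1$ and $uW'(u)/W(u)\to p$. Consequently $W(u)=u^{p+o(1)}$, and $W(\tilde u)/W(u)\to1$ whenever $u\to\infty$ and $\tilde u/u\to1$.

The idea is that a very long direction is almost orthogonal to the gradient, so the iterates can travel while $f$ hardly decreases. They will follow a spiral. On one part of each turn the gradient is tiny and $\|d_k\|$ is built up. On the other part this length is spent in crossing a region where the gradient is not small.

### 4.1. Scales and a Background Function

Below, $u$ will approximate $\log\|d_k\|$, $\sigma$ will be the scale of the step length, and $m$ the scale of the slope along the spiral.

**Lemma 8.** *For large $u$ there is a smooth function $\hat m>0$, with $\hat m'<0$ and $\hat m\to0$, such that $\hat m$ and $\hat\sigma=\hat m/W$ satisfy*

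$$\hat\sigma=O(\hat m),\qquad\hat m=O(\hat\sigma^\nu),\qquad\frac{|\hat m'|}{\hat m}+\frac{|\hat\sigma'|}{\hat\sigma}=O(1/u), \tag{12}$$

$$\int^\infty\frac{\hat\sigma}{\log(1/\hat m)}\,du=\infty, \tag{13}$$

$$\frac{|\hat m'|}{\hat\sigma}\log\frac1{\hat m}\to0,\qquad\frac{\hat\sigma}{|\hat m'|}\sqrt{\hat m}=O\Big(\frac u{\log u}\Big). \tag{14}$$

*Proof.* The substitution $t=e^u$ shows that the failure of (W$_\nu$) forces $p\le1-\nu$. The first estimate in (12) holds because $W$ is bounded away from zero.

If $p=0$, take $\hat m=u^{-1/2}$. Then $\hat\sigma=u^{-1/2+o(1)}$ and $|\hat m'|/\hat\sigma=W/(2u)$. All the claims follow, using that $W$ is bounded when $\nu=1$.

If $0<p<1$, put $\bar\nu=\nu$ when $\nu>0$, and $\bar\nu=(1-p)/2$ when $\nu=0$. In both cases (W$_{\bar\nu}$) fails. Take $\hat m=W^{-\bar\nu/(1-\bar\nu)}$. Then $\hat\sigma=W^{-1/(1-\bar\nu)}$ and $\hat m=\hat\sigma^{\bar\nu}$, which give (12) and (13). Also $|\hat m'|/\hat\sigma=u^{p-1+o(1)}$, which gives (14).

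If $p=1$, then $\nu=0$ and $V(u)=\int^u dv/W(v)\to\infty$. We have $V=u^{o(1)}$, and integration over $[u/2,u]$ gives $V\ge cu/W$ for some $c>0$. Take $\hat m=V^{-1/2}$. Then $|\hat m'|/\hat m=1/(2VW)$ and $|\hat m'|/\hat\sigma=1/(2V)$, which give (12) and (14). The integral in (13) equals $\int^\infty2\,dV/(\sqrt V\log V)=\infty$. □

By (12), both $\log(1/\hat m)$ and $\log(1/\hat\sigma)$ are $O(\log u)$.

Let $J_l=[2\pi l,2\pi l+\pi]$. Fix a smooth $2\pi$-periodic function $h:\mathbb R\to[0,1]$, supported in the interiors of the $J_l$, with $h(\pi/2)=1$. Fix also a smooth, positive, nonincreasing function $S$ that is constant on each $J_l$ and satisfies $S(\theta+2\pi)=S(\theta)/16$. We will use the elementary inequality

$$(\phi')^2\le2\phi\,\sup|\phi''|\qquad\text{for }0\le\phi\in C^2(\mathbb R). \tag{15}$$

**Lemma 9.** *Let $\varepsilon>0$. For large $\theta$ there are continuous, piecewise smooth functions $u(\theta)$ and $P(\theta)$ such that $m=\hat m(u)$, $\sigma=\hat\sigma(u)$, and $\Delta=u/\log u$ satisfy*

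$$m=P-\frac{\varepsilon S'}{6\mu},\qquad0<P\le S^3, \tag{16}$$

$$\sigma u'=-5\log(1/m)\quad\text{on each }J_l, \tag{17}$$

$$u\to\infty,\qquad\sigma u'=o(\Delta),\qquad m',\sigma',P'\to0\qquad(\theta\to\infty). \tag{18}$$

*Proof.* On $J_l$, solve (17) backwards from a terminal value so large that $\hat m(u)\le S(2\pi l+2\pi)^3$. By (13), the solution exists on all of $J_l$. Put $P=\hat m(u)$ there, and interpolate $\sqrt P$ affinely on the gaps between the $J_l$. Then $0<P\le S^3$. On the gaps, define $u$ by the identity in (16). Since $m\to0$, we have $u\to\infty$.

On $J_l$ we have $\sigma|u'|=O(\log u)=o(\Delta)$, and $m'\to0$ by (14).

On the gaps, $P'=o(\sqrt P)$. Applying (15) to $-S'$ on a single gap, extended by zero, gives $S''=o(\sqrt{|S'|})$. Hence $m'=o(\sqrt m)$, and (14) gives $\sigma|u'|=\sigma|m'|/|\hat m'(u)|=o(\Delta)$.

Finally, $\sigma'=O(\sigma|u'|/u)\to0$ by (12), and $P'\to0$ by (16). □

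Define $Y(\theta)>0$ and the spiral $\Gamma$ by

$$Y^2+hY=S,\qquad\Gamma(\theta)=(1+Y(\theta))(\cos\theta,\sin\theta).$$

For large $\theta$ we have $S/2\le Y\le\sqrt S$ and $Y(\theta+2\pi)\le Y(\theta)/4$. Differentiation gives

$$(2Y+h)Y'=S'-h'Y,\qquad(2Y+h)Y''=S''-h''Y-2h'Y'-2(Y')^2.$$

Here $S'$ and $S''$ are $O(S)=O(Y(Y+h))$, and $h'=O(\sqrt h)$ by (15). Also $Y=\sqrt S$ wherever $S'\ne0$. Together with (16), these facts give

$$Y'=O(\sqrt Y),\qquad Y''=O(1),\qquad\sigma+m=o(Y). \tag{19}$$

In particular, $\|\Gamma'\|\to1$ and $\Gamma''$ is bounded. For large $\theta\le\tilde\theta$,

$$\|\Gamma(\theta)-\Gamma(\tilde\theta)\|\ge
\begin{cases}2(\tilde\theta-\theta)/\pi,&\tilde\theta-\theta\le\pi,\\ (Y(\theta)+Y(\tilde\theta))/5,&\tilde\theta-\theta>\pi.\end{cases} \tag{20}$$

Indeed, let $a\in[0,\pi]$ be the angle between the two points. Their distance is at least $2a/\pi$ and at least $|Y(\theta)-Y(\tilde\theta)|$. In the second case we also have $Y(\tilde\theta)\le(Y(\theta)+a)/4$. Thus $Y(\theta)$ is at most twice the distance, and $Y(\tilde\theta)$ at most three times the distance.

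Let $N(\theta)$ be the outward unit normal of $\Gamma$, and put

$$T(\theta)=6\mu\int_\theta^\infty m,\qquad H=\varepsilon h\sqrt{1+(Y')^2/(1+Y)^2}.$$

By (19), $H$ is Lipschitz continuous, and $H\le2\varepsilon$ for large $\theta$.

**Lemma 10.** *For a suitable $\varepsilon\in(0,1/4]$ there is a coercive function $F\in C^1(\mathbb R^2)$ whose gradient is bounded and has Lipschitz constant at most $\mu w(1)/2$, and such that, for large $\theta$,*

$$F(\Gamma(\theta))=T(\theta),\qquad\nabla F(\Gamma(\theta))=H(\theta)N(\theta)+O(m(\theta)). \tag{21}$$

*Proof.* Put $R=T-\varepsilon hY=\varepsilon Y^2+6\mu\int_\theta^\infty P$. By (16), (18), and (19), there is $\theta_*$, depending on $\varepsilon$, beyond which

$$|R|\le2\varepsilon Y^2,\quad|R'|\le\varepsilon Y,\quad|R''|\le\varepsilon,\quad\max\{Y,|Y'|,|YY''|\}\le1.$$

Fix smooth functions $\chi,\kappa:\mathbb R\to[0,1]$ such that $\chi=1$ near $0$, $\operatorname{supp}\chi\subset(-1/3,1/3)$, $\kappa=0$ on $(-\infty,1]$, and $\kappa=1$ on $[2,\infty)$. At $x=(1+s)(\cos\theta,\sin\theta)$, $s\ge-1$, define

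$$F(x)=\varepsilon s\,[h(\theta)\chi(s)+\kappa(s)]+\sum_{\vartheta\in\theta+2\pi\mathbb Z,\ \vartheta>\theta_*}\kappa(\vartheta-\theta_*)\,R(\vartheta)\,\chi\Big(\frac s{Y(\vartheta)}-1\Big).$$

At most one summand is nonzero at any point, because $Y(\vartheta+2\pi)\le Y(\vartheta)/4$. On its support $s$ is comparable to $Y(\vartheta)$. Its value, first derivatives, and (almost everywhere) second derivatives are therefore $O(\varepsilon s^2)$, $O(\varepsilon s)$, and $O(\varepsilon)$, with constants depending only on $\chi$ and $\kappa$.

Thus $F$ is $C^1$ across the unit circle, and $\nabla F$ is bounded and $C_0\varepsilon$-Lipschitz, where $C_0$ depends only on $h,\chi,\kappa$. Choose $\varepsilon\le1/4$ with $C_0\varepsilon\le\mu w(1)/2$. The term $\varepsilon s\kappa(s)$ makes $F$ coercive. Near $\Gamma(\theta)$, for large $\theta$, we have $F=T(\theta)+\varepsilon h(\theta)(s-Y(\theta))$, which gives (21). □

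### 4.2. Iterates and Gradients

Choose $a_0,a_2\in(0,1)$ and $a_1\in(-1,0)$ that have sum $1$ and are linearly independent over the countable field $\mathbb Q(\rho)$. For example, normalize an independent triple close to $(2/3,-1/3,2/3)$. Starting from a large $\theta_0$, define

$$\theta_{k+1}=\theta_k+a_i\,\sigma(\theta_{3j}),\qquad x_k=\Gamma(\theta_k)\qquad(k=3j+i,\ i\in\{0,1,2\}).$$

Each block of three steps moves forward, backward, and forward, with net advance $\sigma(\theta_{3j})$. Hence $\theta_k\to\infty$. For $k$ in block $j$, let $\sigma_k,m_k,u_k,\Delta_k,H_k$ denote the values at $\theta_{3j}$.

The number $\theta_0$ is chosen after all other constants. From now on, $o(1)$ denotes a quantity that tends to zero uniformly in the indices as $\theta_0\to\infty$. Constants in $O(\cdot)$ depend neither on the indices nor on $\theta_0$.

By (12) and (18), each of $\sigma,m,u,\Delta$ changes by a factor $1+o(1)$ over a block. By (18)–(20), for all $k,k'$,

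$$\sigma_{k'}\le2\sigma_k+o(1)\|x_{k'}-x_k\|,\qquad m_{k'}\le2m_k+o(1)\|x_{k'}-x_k\|. \tag{22}$$

Write $x_{k+1}-x_k=\ell_kv_k$ with $\ell_k>0$ and $\|v_k\|=1$, and put $e_k=\operatorname{sign}a_i$. Then $\ell_k=(|a_i|+o(1))\sigma_k$, and $e_kv_k$ is within $O(\sigma_k)$ of the unit tangent of $\Gamma$ at $x_k$.

**Lemma 11.** *For each $K\ge1$ there is $r\in(0,1)$ such that, for large $\theta_0$, the closed discs $B_k$ with center $x_k$ and radius $r\sigma_k$ are disjoint. Moreover, no disc contains a point $x_k+\rho^{-b}\ell_kv_k$ with integer $b\ge1$ and $\rho^{-b}\ell_k\le K\sigma_k$.*

*Proof.* Only pairs with $\|x_{k'}-x_k\|\le K\sigma_k+\sigma_{k'}$ matter. By (22) and (19), their distance is $O(K\sigma_k)=o(Y(\theta_k))$. By (20), $|\theta_{k'}-\theta_k|=O(K\sigma_k)$. Since $\sigma'=o(1)$, it follows that $\sigma_{k'}=(1+o(1))\sigma_k$ and that $|k'-k|$ is bounded in terms of $K$. The exponent $b$ is also bounded in terms of $K$.

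Put $A_k=\sum_{0\le l<k}a_{l\bmod3}$. Then

$$\frac{x_{k'}-x_k}{\sigma_k}=(A_{k'}-A_k)e_kv_k+o(1),\qquad\frac{\rho^{-b}\ell_kv_k}{\sigma_k}=\rho^{-b}a_ie_kv_k+o(1).$$

Here $A_{k'}-A_k=\pm(n_0a_0+n_1a_1+n_2a_2)$, where $n_0,n_1,n_2$ count the residues among $|k'-k|$ consecutive integers. By independence, this number is nonzero for $k'\ne k$. If it equaled $\rho^{-b}a_i$, two counts would vanish. Then $|k'-k|\le1$ and $\rho^{-b}\le1$, which is false.

Only finitely many triples $(i,k'-k,b)$ occur. So all these nonzero differences have absolute value at least $4r$ for some $r\in(0,1)$, and the lemma follows. □

**Lemma 12.** *For large $\theta_0$ there are vectors $g_k\ne0$ and $d_k=D_kv_k$ that satisfy (3) and (4) for all $k\ge0$, and such that*

$$\ell_k/D_k\in\{1,\rho,\rho^2,\dots\},\qquad\log D_k=(1+o(1))u_k,\qquad g_k=\nabla F(x_k)+O(m_k). \tag{23}$$

*Proof.* Let $N_k$ be the unit vector orthogonal to $v_k$ with $N_k=N(\theta_k)+O(\sigma_k)$. We look for gradients of the form

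$$g_k=\gamma_k(\cos\psi_k\,N_k-\sin\psi_k\,v_k),\qquad\psi_k=\arcsin(\gamma_k/D_k). \tag{24}$$

Then (4) holds, and both sides of (3) have the same inner product with $g_{k+1}$. Taking determinants with $g_{k+1}$, we find that (3) is equivalent to

$$\frac{\det(g_{k+1},d_{k+1})}{\gamma_{k+1}^2}=\frac{\det(g_{k+1}-g_k,d_k)}{\gamma_k^2}. \tag{25}$$

Let $\lambda=\gamma_{k+1}/\gamma_k$, and let $\varphi$ be the angle between $g_{k+1}$ and $N_k$. Since $\det(z,v_k)=e_kz^\top N_k$, equation (25) becomes

$$e_ke_{k+1}\frac{D_{k+1}}{D_k}=Q(\lambda):=\frac{\lambda(\lambda\cos\varphi-\cos\psi_k)}{\cos\psi_{k+1}}. \tag{26}$$

If $\gamma_k,\gamma_{k+1}\le1$ and $D_k,D_{k+1}\ge1/\sigma_k$, all three angles are $O(\sigma_k)$. In that case

$$Q(\lambda)=\lambda(\lambda-1)+O\big(\sigma_k^2\lambda(1+\lambda)\big). \tag{27}$$

At each step we first choose $D_{k+1}\in\ell_{k+1}\rho^{\mathbb Z}$. This can be done in any interval $[\rho c,c]$ with $c>0$. With $D_{k+1}$ fixed, $Q$ is continuous in $\lambda$, and we solve (26) by the intermediate value theorem.

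*The induction hypothesis.* Since $H$ is Lipschitz and $\sigma=O(m)$, we can fix $M\ge4$ with $|H_{k+3}-H_k|+\sigma_k\le Mm_k/2$. Put $M'=40M/\rho^2$. At the start of each block we maintain

$$Mm_k\le\gamma_k-H_k\le M'm_k,\qquad0\le\log D_k-u_k\le8\Delta_k. \tag{28}$$

Choose $\gamma_0$ and $D_0\in\ell_0\rho^{\mathbb Z}$ accordingly. Within a block we drop the subscripts on $\sigma,m,u,\Delta,H$, write $\xi=\gamma-H$, and mark the next index by $+$. All values considered below satisfy $\gamma\le H+O(m)\le1$ and $\log D=u+O(\Delta)\ge\log(1/\sigma)$, so (27) applies. Note that $\sigma^2=o(m)$ and $e^{-2\Delta}=o(m)$.

We use four moves. The first three have $e_ke_{k+1}=-1$ and require $\xi\ge m$. For them put $q=\xi/\gamma\in[m,1]$.

*Move 1.* Choose $D_+/D\in[\rho q/5,q/5]$. By (27), $-Q(1-q/2)>q/5$ and $-Q(1-\rho q/8)<\rho q/5$. Hence (26) has a solution with $\xi/2\le\xi_+\le(1-\rho/8)\xi$.

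*Move 2.* Choose $D_+/D\in[\rho e^{-2\Delta},e^{-2\Delta}]$. We have $-Q(1-q/2)>D_+/D$ and $-Q(1+\sigma)<0$. Hence there is a solution with $\xi/2\le\xi_+\le\xi+\sigma$.

*Move 3, used only when $H=0$.* Choose $D_+$ as in Move 2. For $\lambda\le2e^{-2\Delta}$ we have $-Q(\lambda)=(1+o(1))\lambda$. Hence there is a solution with $\frac\rho2e^{-2\Delta}\le\lambda\le2e^{-2\Delta}$, and $0<\xi_+\le\xi$.

*Move 4, for $e_ke_{k+1}=1$.* Put $z=2Mm/\gamma\ge2Mm$, and choose

$$\tfrac32z(1+z)\le D_+/D\le\tfrac3{2\rho}z(1+z).$$

By (27), $Q(1+z)=(1+o(1))z(1+z)$ and $Q(1+2z/\rho)\ge(2/\rho-o(1))z(1+z)$. Hence there is a solution with $2Mm\le\gamma_+-\gamma\le4Mm/\rho$.

*The first part of (28).* The signs $e_ke_{k+1}$ in a block are $-,-,+$. We use Move 1, then one of Moves 1–3, and then Move 4. The second move is allowed because $\xi\ge Mm/2$ after the first. At the end,

$$2Mm\le\xi\le(1-\rho/8)M'm+\sigma+4Mm/\rho.$$

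After $H$ is replaced by its next value, $\xi$ lies in $[3Mm/2,(M'-M/2)m]$. Since $m$ changes by a factor $1+o(1)$, the first part of (28) is preserved.

*The second part of (28).* If the middle move is 1 or 2, Move 4 starts with $\gamma\ge m$, so $2Mm\le z\le2M$. If the middle move is 3, then $q=1$ in the first move, and $z$ is comparable to $e^{2\Delta}$. The change of $\log D$ over the block is therefore as follows.

| Middle move | Change of $\log D$ |
|---|---|
| 1 | between $-3\log(1/m)-O(1)$ and $O(1)$ |
| 2 | $-(2+o(1))\Delta$ |
| 3 | $(2+o(1))\Delta$ |

By (18), $u$ changes by $o(\Delta)$ over the block. If $H>0$, the block lies in some $J_l$, and by (17) the change of $u$ is $-(5+o(1))\log(1/m)$.

Let $E=\log D-u$ at the start of the block, and select the middle move as follows.

- If $E>4\Delta$, use Move 2. Then $E$ decreases by $(2+o(1))\Delta$.
- If $E\le4\Delta$ and $H=0$, use Move 3. Then $E$ increases by $(2+o(1))\Delta$.
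- If $E\le4\Delta$ and $H>0$, use Move 1. Then the change of $E$ is positive and $o(\Delta)$.

In each case (28) holds for the next block, which completes the induction.

We have obtained $\gamma_k=H_k+O(m_k)$, $\log D_k=u_k+O(\Delta_k)$, and $D_k\ge\ell_k$. With (21) and (24), these give (23). □

### 4.3. Failure of Strong Convergence

It remains to interpolate these data so that backtracking selects exactly the prescribed steps.

**Theorem 13.** *Let $\nu\in[0,1]$, $\mu>0$, $\rho\in(0,1)$, and $n\ge2$. Suppose that $w$ violates (W$_\nu$). If $\nu<1$, suppose also that $w(e^u)$ is regularly varying. Then there are a coercive function $f\in C^1(\mathbb R^n)$, satisfying (H2$_\nu$) on all of $\mathbb R^n$, and a starting point for which Algorithm 2 has a nonstationary cluster point. In particular, $\limsup_{k\to\infty}\|g_k\|>0$.*

*Proof.* It suffices to treat $n=2$. For further variables $z$, add $\sqrt{1+\|z\|^2}$ and start at $z=0$.

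*The function.* By (23),

$$w_k=w(D_k)=(1+o(1))\,m_k/\sigma_k,\qquad w_k\ge w(1). \tag{29}$$

By (21), there is $C_1$ with $|\nabla F(x_k)^\top v_k|\le C_1m_k$. Put $\beta=7\mu+2C_1^2/\mu$ and, for $k=3j+i$,

$$f_k=T(\theta_{3j})-(\beta+2\mu i)\sigma_km_k,\qquad\delta_k=F(x_k)-f_k.$$

Since $T'=-6\mu m$ and $0\le\theta_k-\theta_{3j}\le\sigma_k$,

$$f_k-f_{k+1}=(2\mu+o(1))\sigma_km_k,\qquad|\delta_k-\beta\sigma_km_k|\le7\mu\sigma_km_k. \tag{30}$$

For a constant $K$ fixed below, take $r$ from Lemma 11 and define

$$f(x)=F(x)+\sum_{k\ge0}\chi\Big(\frac{\|x-x_k\|}{r\sigma_k}\Big)\Big[-\delta_k+(g_k-\nabla F(x_k))^\top(x-x_k)\Big].$$

The $k$th summand is supported in $B_k$. By (23) and (30), its absolute value is at most $C_2\sigma_km_k$, where $C_2$ is independent of $K$ and $r$. Fix $K\ge3$ with $9C_2/K^2<\mu/2$.

The gradient and Hessian of the $k$th summand are $O(m_k)$ and $O(m_k/\sigma_k)$. The supports are disjoint and $m_k\to0$, so the series converges in $C^1$ to a compactly supported function. Thus $f$ is coercive and $\nabla f$ is uniformly continuous.

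If $\nu>0$, the gradient of each summand has $\nu$-Hölder constant $O(m_k/\sigma_k^\nu)=O(1)$, by (12). At most two summands contribute at any pair of points, and $\nabla F$ is bounded and Lipschitz. Hence $\nabla f$ is $\nu$-Hölder on $\mathbb R^2$. By construction, $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$.

*The prescribed step is accepted.* By (29) and (30),

$$\mu w_k\ell_k^2\le(\mu+o(1))\sigma_km_k\le f_k-f_{k+1}.$$

*Every longer trial step is rejected.* Such a step leads to $z=x_k+tv_k$ with $t=\rho^{-b}\ell_k$ and $b\ge1$. By Lemma 10,

$$F(z)\ge f_k+\delta_k-C_1m_kt-\mu w_kt^2/4.$$

By (29) and (30),

$$C_1m_kt\le\frac{\mu w_kt^2}4+\frac{C_1^2m_k^2}{\mu w_k}\le\frac{\mu w_kt^2}4+\delta_k.$$

Therefore

$$F(z)\ge f_k-\mu w_kt^2/2. \tag{31}$$

If $z$ lies in no disc, then $f(z)=F(z)$ and (5) fails.

If $z\in B_{k'}$, then $t>K\sigma_k$ by Lemma 11. Also $\|x_{k'}-x_k\|\le t+\sigma_{k'}$. Hence (22) and (29) give $\sigma_{k'}\le3t/K$ and $m_{k'}\le3w_kt/K$. It follows that

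$$|f(z)-F(z)|\le9C_2w_kt^2/K^2<\mu w_kt^2/2.$$

With (31), this shows that (5) fails again.

*The starting point.* The algorithm must begin with a steepest descent direction, so we prepend one step. Put $\tau=\det(g_0,d_0)/\gamma_0^2\ne0$, and let $g_0^\perp$ be $g_0$ rotated counterclockwise by a right angle. Define

$$g_{-1}=-g_0^\perp/\tau,\qquad d_{-1}=-g_{-1},\qquad x_{-1}=x_0+g_{-1}.$$

Then (25), and hence (3), holds for $k=-1$. Since $\|g_{-1}\|=\gamma_0^2/(D_0\cos\psi_0)=o(\sigma_0)$, the point $x_{-1}$ lies in the interior of $B_0\setminus\{x_0\}$. Add to $f$ the function

$$\chi(\|x-x_{-1}\|/r')\,\big[c+(g_{-1}-\nabla f(x_{-1}))^\top(x-x_{-1})\big].$$

Take $r'$ so small that its support lies in $B_0\setminus\{x_0\}$. Take $c$ so large that it is nonnegative and that $\alpha=1$ satisfies (5) at $x_{-1}$. This addition preserves the regularity of $f$, its values and gradients at $x_k$ for $k\ge0$, and all the rejections above.

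Started at $x_{-1}$, Algorithm 2 therefore generates $x_0,x_1,\dots$. The numbers $\theta_{3j}$ tend to infinity with increments tending to zero, so a subsequence converges to $\pi/2$ modulo $2\pi$. Along it, $x_{3j}\to(0,1)$ and $\|g_{3j}\|\to\varepsilon>0$. □

**Corollary 14.** *Fix $n\ge2$, $\mu>0$, and $\rho\in(0,1)$.*

(i) *Algorithm 2 converges strongly for all $f$ and $x_0$ satisfying (H1) and (H2$_1$) if and only if $w$ is unbounded.*

(ii) *Let $w(t)=\log^p(e+t)$ with $p\ge0$, and let $\nu\in[0,1]$. Algorithm 2 converges strongly for all $f$ and $x_0$ satisfying (H1) and (H2$_\nu$) if and only if $p>1-\nu$.*

*Both statements remain true if only objectives with bounded level sets are admitted.*

*Proof.* Combine Theorems 6 and 13. In (ii), $w(e^u)$ is regularly varying with index $p$, and (W$_\nu$) holds exactly when $p>1-\nu$. For $0<\nu<1$ and $p=1-\nu$, the integral diverges like $\int^\infty du/(u\log u)$. □

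## 5. Conclusion

Within the family (5), strong convergence of the SDPRP method is governed by the growth of the weight at infinity. For objectives bounded below with Lipschitz gradients, any unbounded growth suffices and no bounded weight does. A squared logarithm already suffices for all uniformly continuous gradients, so the fourth power in [5] is far more than is needed.

Two questions are not settled here. For $\nu<1$ we proved the necessity of (W$_\nu$) only under regular variation. We also do not know whether the method with $w\equiv1$ can have a nonstationary cluster point on a $C^2$ objective with bounded level sets.
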